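\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Ah}{\widehat{\mathcal A}}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Sharp Conditions for Consistent Tuning\\ via Variable Selection Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kappa selection criterion of Sun, Wang and Fang tunes a penalized regression by comparing the variables selected on two halves of the data. It uses $B$ random splittings and a tolerance $\alpha$. Its existing theory sends $B$ to infinity before the sample size $n$, requires $\alpha=o(1/p)$, and covers the lasso for $p=o(n^{1/4})$ variables. This article gives necessary and sufficient conditions for its selection consistency. For the lasso with a correlated Gaussian design and $s$ informative variables, $p$ may grow almost exponentially in $n$ and one splitting suffices. The criterion is consistent exactly when $\alpha s=o(\Theta_n)$, where $\Theta_n$ is an explicit function of the design and the true signs. The threshold $\Theta_n$ is always at least a power of $p$, and it is of order $\sqrt p/(\log p)^{1/4}$ for independent predictors. For fixed $p$ the exact condition is instead that $\alpha\to0$ and $B\to\infty$.
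\end{abstract}

\section{Introduction}

A penalized regression recovers the informative variables only when its tuning parameter lies in a suitable range. This range is well understood for the lasso (Tibshirani, 1996; Zhao and Yu, 2006; Wainwright, 2009), the SCAD (Fan and Li, 2001) and the adaptive lasso (Zou, 2006). It depends on unknown quantities, so the parameter has to be chosen from the data.

Several tuning rules have selection guarantees for $p\gg n$. They include generalized information criteria (Fan and Tang, 2013), sup-norm calibration followed by thresholding (Chichignoud et al., 2016), and leave-$n_v$-out cross validation (Feng and Yu, 2019). Less is known about rules based on stability. Stability selection controls the expected number of false selections (Meinshausen and B\"uhlmann, 2010; Shah and Samworth, 2013), but it is a selection method with tuning parameters of its own. The guarantee for StARS is that the selected graph contains the true one (Liu et al., 2010). Sun and Melikechi (2026) bound the stability of a given selector, which is a different question from tuning it.

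The closest work is that of Sun, Wang and Fang (2013), who introduced the kappa selection criterion and stated its consistency for fixed and diverging dimensions. Their results take the number of splittings to infinity first. In diverging dimension they need a tolerance $\alpha_n=o(1/p_n)$, and their assumptions are verified only for the lasso with $p_n=o(n^{1/4})$. Their experiments use twenty splittings and $\alpha_n=0.1$. Fang et al.\ (2013) studied a variant for fixed $p$, and noted as a limitation that the selected parameter is suited to sample size $n/2$.

This article determines when the criterion is consistent, with no change to the algorithm and no cap on the size of the fitted models. The main result concerns the lasso under a Gaussian design with $s\log p=o(\min(n,p))$. It identifies the sharp order of the admissible tolerance and holds with a single splitting. The mismatch of sample sizes turns out to be the reason for consistency. The criterion tolerates about $\alpha s$ false selections in each half, and doubling the sample removes all of them precisely when $\alpha s=o(\Theta_n)$. The main technical step is to show that the two halves disagree at every smaller candidate penalty, including penalties at which the lasso nearly interpolates. To our knowledge, neither consistency for $p>n$ nor a necessary condition was previously available for this criterion.

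Section 2 sets up the model. Section 3 recalls the criterion and gives a finite-sample bound for an arbitrary base method. Section 4 states the main results, Section 5 computes the threshold in two examples, and Section 6 discusses the scope. All proofs are in the Appendix.

\section{Penalized Least Squares Regression}

The observations $(x_i,y_i)$ are independent copies of $(x,x^T\beta+\xi)$. Here $x\in\mathbb R^p$, $\Sigma=\E xx^T$ is positive definite, and $\xi$ is independent of $x$ with mean zero and variance $\sigma^2>0$. For a sample of size $N$ we write $y=X\beta+\xi$ and
\[
\hat\beta_\lambda=\mathop{\rm argmin}_b\ \frac1{2N}\|y-Xb\|^2+\sum_{j=1}^p p_\lambda(|b_j|),
\qquad \Ah_\lambda=\{j:\hat\beta_{\lambda,j}\ne0\}.
\]
The lasso has $p_\lambda(\theta)=\lambda\theta$. Let $S$ be the support of $\beta$, with $0<s=|S|<p$, and let $z={\rm sign}(\beta_S)$. Define
\[
\mu=\Sigma_{S^cS}\Sigma_{SS}^{-1}z,\qquad
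\Gamma=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c},\qquad \omega_j=\Gamma_{jj}^{1/2}.
\]
The irrepresentable condition of Zhao and Yu (2006) is $\|\mu\|_\infty<1$.

\section{Tuning via Variable Selection Stability}

\subsection{Kappa Selection Criterion}

Cohen's kappa coefficient of two sets $A,A'\subset\{1,\dots,p\}$ is given by
\begin{equation}\label{kappa}
1-\kappa(A,A')=\frac{p\,|A\triangle A'|}{|A||A'^c|+|A'||A^c|}
\ \ge\ \frac{|A\triangle A'|}{\min(|A|+|A'|,\ |A^c|+|A'^c|)} .
\end{equation}
Following Sun et al.\ (2013), $\kappa=-1$ when both sets are empty or both are full. Let $m=\lfloor n/2\rfloor$ and $0\le\alpha<1$, and let $\Lambda$ be a finite nonrandom set of positive numbers.

\medskip
\noindent{\it Algorithm 1 (Sun et al., 2013):}

{\it Step 1}. Independently for $b=1,\dots,B$, draw two disjoint subsamples of size $m$ uniformly at random.

{\it Step 2}. For $\lambda\in\Lambda$, let $\kappa_b(\lambda)$ be the kappa coefficient of the two active sets, and let $\bar\kappa(\lambda)=B^{-1}\sum_b\kappa_b(\lambda)$.

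{\it Step 3}. Set $\hat\lambda=\min\{\lambda\in\Lambda:\bar\kappa(\lambda)\ge(1-\alpha)\max_\Lambda\bar\kappa\}$, and report the active set $\Ah_{\hat\lambda}$ of the full sample.

\medskip
If $\max_\Lambda\bar\kappa\le0$, then $\hat\lambda$ may be chosen arbitrarily. The criterion is called selection consistent if $P(\Ah_{\hat\lambda}=S)\to1$, where the probability covers both the data and the splittings.

\subsection{A Finite-Sample Bound}

The proofs of Sun et al.\ (2013) replace the average over splittings by its expectation. As $B\to\infty$, however, this average converges to its conditional expectation given the data, which is still random. We therefore do not rely on their theorems. The following bound holds for any base method and any $n$, $p$ and $B$.

\begin{proposition}\label{general}
Suppose that a sample of size $m$ selects $S$ at $\lambda^*\in\Lambda$ with probability at least $1-\epsilon$. Let $1\le l\le B$, $\chi=l\lfloor B/l\rfloor/B$ and $\Delta>(2\alpha-\alpha^2)/\chi$. Let $\delta$ be the probability that some $\lambda\in\Lambda$ with $\lambda\le\lambda^*$ satisfies both $\Ah_\lambda\ne S$ on the full sample and $l^{-1}\sum_{b\le l}\{1-\kappa_b(\lambda)\}<\Delta$. Then
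\[
P(\Ah_{\hat\lambda}\ne S)\le\frac{16\epsilon}{\alpha+1/B}+\frac{\delta}{1-(2\alpha-\alpha^2)/(\chi\Delta)} .
\]
\end{proposition}

\section{Asymptotic Selection Consistency}

From now on $\Lambda$, $\lambda^*$, $\alpha=\alpha_n$ and $B=B_n$ may depend on $n$. In both settings below, $\epsilon_n$ bounds the failure probability at a good but unknown value $\lambda^*\in\Lambda$, and we require
\begin{equation}\label{eps}
\epsilon_n=o(\alpha_n+1/B_n).
\end{equation}
This weakens the condition $\epsilon_n=o(\alpha_n)$ of Sun et al.\ (2013). For bounded $B_n$ it only says that $\epsilon_n\to0$, and it allows $\alpha_n=0$.

A necessary condition can hold only if the grid offers some bad choices. Fix a constant $K\ge1$. We call $\Lambda$ {\it fine} if it meets $[\lambda,(1+K/\log p)\lambda]$ whenever $\sigma/\sqrt n\le\lambda\le\lambda^*$.

\subsection{Consistency with Fixed $p$}

Here the distribution of an observation does not depend on $n$.

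\medskip
{\it Assumption 1}: There is a vector-valued function $\psi$ of one observation, with mean zero and finite nonsingular covariance. There is also a continuous function $H$, positive away from the origin, such that $H(ct)=c^gH(t)$ for some $g>0$ and all $c\ge0$. For a sample of size $N\in\{m,n\}$, with $\bar\psi$ the sample mean of $\psi$, the following hold.
\begin{enumerate}
\item[(i)] $P(\Ah_{\lambda^*}=S)\ge1-\epsilon_n$. With probability tending to one, $\{\lambda\le\lambda^*:\Ah_\lambda=S\}=[\underline\lambda,\lambda^*]$, where $n^{g/2}\underline\lambda=H(\sqrt n\,\bar\psi)+o_P(1)$.
\item[(ii)] $\lim_{\tau\downarrow0}\liminf_n P(|\Ah_\lambda|=p\mbox{ for all }\lambda\le\tau n^{-g/2})=1$.
\end{enumerate}

Assumption 1 describes the point at which the first noise variable enters. It is more specific than the assumptions of Sun et al.\ (2013), because it links the full sample to its halves. Lemma \ref{verify1} verifies it for the lasso, the adaptive lasso, and the SCAD in its convex range, using only second moments.

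\begin{theorem}\label{fixed}
Suppose that Assumption 1 and \eqref{eps} hold.
\begin{enumerate}
\item[(a)] If $\alpha_n\to0$ and $B_n\to\infty$, however slowly, then the kappa selection criterion is selection consistent.
\item[(b)] For the lasso as in Lemma \ref{verify1}, with $p-s\ge2$ and $\Lambda$ fine, both conditions in (a) are necessary.
\end{enumerate}
\end{theorem}

Theorem \ref{fixed} replaces the iterated limit of Sun et al.\ (2013) by an arbitrary joint limit, and it supplies the converse. Neither of its two conditions is needed once the dimension diverges.

\subsection{Consistency with Diverging $p_n$}

The base method is now the lasso. All of $p,s,\beta,\sigma$ and $\Sigma$ may depend on $n$, while $K\ge1$ and $\eta\in(0,1)$ are constants.

\medskip
{\it Assumption 1a}: $x\sim N(0,\Sigma)$ and $\xi\sim N(0,\sigma^2)$. The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\|\mu\|_\infty\le1-\eta$. Moreover $p\to\infty$ and $s\log p=o(\min(n,p))$.

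\smallskip
{\it Assumption 2a}: There is $\lambda^*\in\Lambda$ such that, for $N\in\{m,n\}$, the following has probability at least $1-\epsilon_n$. The lasso at $\lambda^*$ has support $S$, and both this fit and the least squares fit on $S$ satisfy $z_j\hat\beta_j\ge\sigma/\sqrt n$ for all $j\in S$.

\smallskip
{\it Assumption 3a}: $|\Lambda|\le p^{1/4}$. If $m/2<p<2m$, then also $\min\Lambda\ge\sigma n^{-3/4}$.

\medskip
Assumption 2a says that some candidate value works. By Lemma \ref{verify2}, it holds with $\epsilon_n=O(1/p)$ under the usual conditions
\begin{equation}\label{betamin}
\lambda^*\ge C\sigma\sqrt{(\log p)/n},\qquad \min_{j\in S}|\beta_j|\ge C\lambda^*\|\Sigma_{SS}^{-1}z\|_\infty ,
\end{equation}
where $C$ depends only on $K$ and $\eta$. If $\sigma$ is fixed and $p\ge(\log n)^5$, then the geometric grid on $[n^{-2/3},n]$ with ratio $1+1/\log p$ is fine and satisfies Assumption 3a for large $n$.

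To define the threshold, let $Z\sim N(0,1)$ and
\[
\pi_j(u)=P(|u\mu_j+\omega_jZ|>u),\qquad F(u)=\sum_{j\notin S}\pi_j(u).
\]
Thus $\pi_j(u)$ is the chance that noise variable $j$ violates its optimality condition at the standardized penalty $u$. Let $u_1$ solve $F(u_1)=1$, and set
\[
\Theta_n=(\log p)^{-1/4}\sum_{j\notin S}\sqrt{\pi_j(u_1)} .
\]

\begin{theorem}\label{main}
There are constants $\alpha_0,c>0$, depending only on $K$ and $\eta$, with the following property. Suppose that Assumptions 1a--3a and \eqref{eps} hold, with $B_n\ge1$ and $0\le\alpha_n\le\alpha_0$.
\begin{enumerate}
\item[(a)] If $\alpha_ns/\Theta_n\to0$, then the kappa selection criterion is selection consistent.
\item[(b)] If $\Lambda$ is fine, then the condition in (a) is also necessary. If in addition $\alpha_ns/\Theta_n\to\infty$, then $P(\Ah_{\hat\lambda}=S)\to0$.
\item[(c)] For large $n$, $p^c\le\Theta_n\le\sqrt p/(\log p)^{1/4}$.
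\end{enumerate}
When $p/n\to\infty$, $\alpha_0$ can be any constant smaller than one.
\end{theorem}

Theorem \ref{main} enlarges the dimension from $p=o(n^{1/4})$ to $\log p=o(n/s)$. It enlarges the tolerance from $o(1/p)$ to the optimal range $o(\Theta_n/s)$, and it reduces the number of splittings from infinity to one. Since $s\le n$ and $\Theta_n\to\infty$, it also gives a choice of tolerance that needs no knowledge of $s$ or $\Sigma$.

\begin{corollary}
Suppose that Assumptions 1a and 3a hold and that some $\lambda^*\in\Lambda$ satisfies \eqref{betamin}. Then the criterion is selection consistent whenever $\alpha_n=O(1/n)$ and $B_n=o(p)$. In particular, one may take $\alpha_n=0$ and $B_n=1$.
\end{corollary}

\section{Examples}

In this section the assumptions of Theorem \ref{main} hold, the grid is fine, $p/n\to\infty$, and $\alpha_n=0.1$.

\subsection{Scenario I: Independent Predictors}

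If $\Sigma=I$, then $\pi_j(u_1)=1/(p-s)$. The criterion is therefore consistent if and only if
\[
s=o\big(\sqrt p/(\log p)^{1/4}\big).
\]
Beyond this level it fails however strong the signals are. By Theorem \ref{main}(c), no design has a threshold of larger order. The scale $\sqrt p$ is reminiscent of the false selection bound of Meinshausen and B\"uhlmann (2010), which is proportional to the squared model size divided by $p$.

\subsection{Scenario II: Correlated Pairs}

Let all variances be one. Give each informative variable its own noise partner, with correlation $1/2$, and let all other correlations vanish. Take $s=\lfloor p^a\rfloor$ with $0<a<1$. For $u\asymp\sqrt{\log p}$,
\[
F(u)=p^{o(1)}\big(se^{-u^2/6}+pe^{-u^2/2}\big),
\]
so that $u_1^2\sim2\max(1,3a)\log p$. The proof of Theorem \ref{main} shows that $\Theta_n\asymp F(u_1/\sqrt2)$. Hence $\Theta_n=p^{1/2+o(1)}$ for $a\le1/3$, and $\Theta_n=p^{\max(a/2,\,1-3a/2)+o(1)}$ otherwise. The probability of exact recovery tends to one for $a<2/5$ and to zero for $a>2/5$. Thus correlation can change the exponent of the threshold.

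\section{Discussion}

The kappa selection criterion benefits from high dimension. With $p$ fixed, one noise variable can look informative in both halves by chance, and many splittings are needed to expose it. With $p$ diverging, a penalty that admits one noise variable in the full sample admits many in each half, and a single splitting reveals the disagreement.

Theorem \ref{main} is proved for the lasso with a Gaussian design and a finite grid. The low-dimensional verification in Sun et al.\ (2013) does not assume a Gaussian design. For other designs or penalties in diverging dimension, Proposition \ref{general} still applies, but we have not bounded its quantity $\delta$. When $p=O(n)$, we have not computed the constant $\alpha_0$.

\appendix
\section{Proofs for Sections 3 and 4.1}

The first lemma refines the Markov argument in Lemma 1 of Sun et al.\ (2013).

\begin{lemma}\label{stable}
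Let $\lambda\in\Lambda$ and $P(\kappa_1(\lambda)<1-\alpha/2)\le\epsilon$. With probability at least $1-8\epsilon/(\alpha+1/B)$, we have $\hat\lambda\le\lambda$ and $\bar\kappa(\hat\lambda)\ge(1-\alpha)^2$. The same is true if all probabilities are conditioned on an event determined by the data.
\end{lemma}

\pf{Lemma \ref{stable}}
Both conclusions follow from $\bar\kappa(\lambda)\ge1-\alpha$. If this fails, then more than a fraction $\alpha/4$ of the splittings have $\kappa_b(\lambda)<1-\alpha/2$, because $\kappa_b\ge-1$. By the union bound and Markov's inequality, this has probability at most $\epsilon\min(B,4/\alpha)\le8\epsilon/(\alpha+1/B)$. \done

\pf{Proposition \ref{general}}
Since $P(\kappa_1(\lambda^*)\ne1)\le2\epsilon$, Lemma \ref{stable} accounts for the first term. It remains to consider the event that $\hat\lambda\le\lambda^*$, $1-\bar\kappa(\hat\lambda)\le2\alpha-\alpha^2$ and $\Ah_{\hat\lambda}\ne S$. Form $\lfloor B/l\rfloor$ disjoint blocks of $l$ splittings. Let $Y$ be the fraction of blocks for which the event defining $\delta$ occurs, so that $\E Y=\delta$. On the event considered, $\chi\Delta(1-Y)\le2\alpha-\alpha^2$. Markov's inequality for $Y$ gives the second term. \done

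\pf{Theorem \ref{fixed}}
Fix $l$. Let $e_{bi}=\pm1$ record the half that contains observation $i$ in splitting $b$, with $e_{bi}=0$ for an unused observation. Then $\sum_ie_{bi}=0$, and $n^{-1}\sum_ie_{bi}e_{b'i}\to0$ in probability for $b\ne b'$. Apply the Lindeberg theorem given the splittings. It shows that $n^{-1/2}\sum_i\psi_i$ and $n^{-1/2}\sum_ie_{bi}\psi_i$, $b\le l$, converge jointly to independent $N(0,{\rm cov}\,\psi)$ vectors $T,U_1,\dots,U_l$. So the values of $\sqrt n\,\bar\psi$ converge jointly, to $T$ for the full sample and to $T\pm U_b$ for the halves.

(a) Fix $\tau>0$. Suppose that the interval description in Assumption 1(i) holds for these $2l+1$ samples, and that:
\begin{itemize}
\item the first half of splitting 1 selects every variable for all $\lambda\le\tau n^{-g/2}$;
\item in some splitting $b\le l$, the second half has $\underline\lambda<\tau n^{-g/2}$, and the first half has a larger $\underline\lambda$ than the full sample.
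\end{itemize}
Take any $\lambda\le\lambda^*$ at which the full sample does not select $S$. If $\lambda\le\tau n^{-g/2}$, then $\kappa_1(\lambda)\le0$. Otherwise exactly one half of splitting $b$ selects $S$, and \eqref{kappa} gives $1-\kappa_b(\lambda)\ge1/p$.

With $\Delta=1/(lp)$, the portmanteau theorem therefore gives
\[
\limsup_n\delta\le c(\tau)+\E\{1-q_\tau(T)\}^l,\qquad
q_\tau(t)=P\{H(t-U_1)<\tau,\ H(t+U_1)>H(t)\}.
\]
Here $c(\tau)\to0$ as $\tau\to0$, by Assumption 1(ii). For $t\ne0$, the condition defining $q_\tau(t)$ is open and holds at $U_1=t$, so $q_\tau(t)>0$. Since $\chi\ge1/2$ and $\alpha_n\to0$, Proposition \ref{general} bounds the limiting error probability by the right side above. Let $l\to\infty$ and then $\tau\to0$.

(b) Pass to a subsequence on which $\alpha_n+1/B_n\ge c'>0$, and fix $j\notin S$. The set
\[
\mathcal O=\{b\,\Gamma_{\cdot j}+v-\mu:\ b>0,\ v_j=1,\ |v_i|<1\mbox{ for }i\ne j\}\subset\mathbb R^{p-s}
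\]
is open because $\Gamma_{jj}>0$. So it contains a closed ball with some center $t_0$ and radius $3\varrho$. Given $M\ge\sigma$, the fine grid provides, along a further subsequence, points $\lambda_n\in\Lambda$ with $\sqrt n\lambda_n\to\ell\in[M,\infty)$.

By the optimality conditions \eqref{reduced} below, a sample with $\|\bar\psi/\lambda_n-t_0\|\le2\varrho$ selects $S\cup\{j\}$ at $\lambda_n$, apart from an event of vanishing probability. This is not the full model, since $p-s\ge2$. Let $\mathcal E_n$ be the event that the full sample has $\|\bar\psi/\lambda_n-t_0\|<\varrho$. Its probability has a positive limit. The independence of $T$ and $U_1$ gives
\[
\limsup_nP(\kappa_1(\lambda_n)\ne1\mid\mathcal E_n)\le P(\|U_1\|\ge\varrho M).
\]
For $M$ large, Lemma \ref{stable} gives $P(\hat\lambda\le\lambda_n\mid\mathcal E_n)\ge1/2$ eventually. Given $\mathcal E_n$, the full sample has $\underline\lambda>\lambda_n$ with probability tending to one. Hence the criterion is inconsistent. \done

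\section{Proof of Theorem \ref{main}}

Throughout, $n$ is large, and $c,C$ denote positive constants that depend only on $K$ and $\eta$ unless stated otherwise. A conclusion holds {\it with high probability} if the probability that its hypotheses hold while it fails is $O(1/p)$, uniformly in the nonrandom $\lambda$ under consideration. We write $\Pi_J$ for the projection onto the columns of $X_J$, and $\Pi$ for the projection onto all columns. We use the following published facts.
\begin{enumerate}
\item[(F1)] Almost surely, the lasso solution is unique and its active columns are linearly independent (Tibshirani, 2013). The fit and the residual are 1-Lipschitz in $y$, and the fit has Jacobian $\Pi_{\Ah_\lambda}$ for almost every $y$ (Tibshirani and Taylor, 2012).
\item[(F2)] For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix are within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
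\item[(F3)] For $G=X_S^TX_S$ and fixed $b\ne0$, $b^T\Sigma_{SS}^{-1}b/b^TG^{-1}b\sim\chi^2_{N-s+1}$ (Muirhead, 1982, Section 3.2).
\end{enumerate}

\subsection{The Oracle Fit}

Consider a sample of size $N\in\{m,n\}$. Put $L=N\lambda$ and $r=y-X\hat\beta_\lambda$, so that $X^Tr/L$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta_\lambda$. As in the primal--dual witness method of Wainwright (2009), define $\beta^o_{S^c}=0$ and
\[
\beta^o_S=\beta_S+G^{-1}(X_S^T\xi-Lz),\qquad
r^o=y-X\beta^o=(I-\Pi_S)\xi+LX_SG^{-1}z,\qquad u=\frac L{\|r^o\|}.
\]
Regressing $X_{S^c}$ on $X_S$ in the population gives
\[
X_{S^c}^Tr^o=\|r^o\|(u\mu+\zeta),
\]
where $\zeta\sim N(0,\Gamma)$ is independent of $(X_S,\xi)$. The eigenvalues of $\Gamma$ lie in $[1/K,K]$. Let $w_j=|u\mu_j+\zeta_j|-u$ for $j\notin S$. For $h\ge-\eta u/2$, set
\[
F(u,h)=\sum_{j\notin S}P(w_j>h\mid u)=\sum_{j\notin S}\sum_\pm\bar\Phi\Big(\frac{u(1\pm\mu_j)+h}{\omega_j}\Big),
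\]
where $\bar\Phi$ is the normal tail function. Then $F(u,0)=F(u)$. The normal hazard rate at $x\ge0$ is of order $1+x$, so
\begin{equation}\label{hazard}
-\partial_u\log F(u)\asymp1+u,\qquad -\partial_h\log F(u,h)\asymp1+u+h .
\end{equation}
In particular $u_1\asymp\sqrt{\log p}$. For a 1-Lipschitz function $\varphi$, applied coordinatewise and possibly depending on $u$, Gaussian concentration and the Poincar\'e inequality give, with high probability,
\begin{equation}\label{conc}
\big|\,\|\varphi(w)\|-\{\E(\|\varphi(w)\|^2\mid u)\}^{1/2}\big|\le C\sqrt{\log p}.
\end{equation}

Let $\mathcal N=F(u_1/\sqrt2)$. By \eqref{hazard}, $\mathcal N\ge p^{2c_*}$ for a constant $c_*>0$, which we now fix. For $x\ge1$ we have $\bar\Phi(x/\sqrt2)^2\asymp\bar\Phi(x)/x$, and hence
\[
\mathcal N\asymp\Theta_n .
\]
Together with the Cauchy--Schwarz inequality, this proves part (c).

Let $\nu=\min(m,p)$, and let $d$ be the largest integer in $[1,p]$ with $d\log(ep/d)\le\nu/100$. Then $d/s\to\infty$ and $d\log(ep/d)\asymp\nu$. For a large constant $C_1$, put
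\[
v(\lambda)=(\sigma^2/\lambda^2+z^T\Sigma_{SS}^{-1}z)^{-1/2},\qquad
\rho_n=\frac sn+\sqrt{\frac{\log p}n},\qquad
\lambda_1=C_1\sigma\sqrt{\frac{\log p}n},
\]
and $\bar\lambda=\min(\lambda_1,\lambda^*)$.

\begin{lemma}\label{good}
The following hold on an event $\G$ of probability at least $1-\epsilon_n-O(1/p)$.
\begin{enumerate}
\item[(i)] For all $\lambda\le\lambda^*$, $\min_{j\in S}z_j\beta^o_j\ge\sigma/\sqrt n$, and $\Ah_\lambda=S$ if and only if $\max_jw_j\le0$. The values $\lambda\le\lambda^*$ with $\Ah_\lambda=S$ form an interval containing $\lambda^*$.
\item[(ii)] $u=\{1+O(\rho_n)\}\sqrt N\,v(\lambda)$ uniformly in $\lambda$, and $F(u)\le1/p$ for $\lambda\ge\lambda_1$.
\item[(iii)] $\Ah_{\bar\lambda}=S$ and $\|\Pi\xi\|^2\ge\sigma^2\nu/2$. For all $\lambda\le\lambda_1$, $\|\xi-r^o\|^2\le C\sigma^2s\log p$ and $\|r^o\|^2\asymp\sigma^2N$.
\item[(iv)] $\|Xb\|^2\asymp N\|b\|^2$ for all $b$ with at most $2d$ nonzero entries, and for all $b$ if $p\le m/2$. If $p\le2m$, then $\|X\|_{\rm op}^2\le CN$.
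\end{enumerate}
\end{lemma}

\pf{Lemma \ref{good}}
The vector $\beta^o$ is affine in $\lambda$, and Assumption 2a controls it at $0$ and $\lambda^*$. This gives the first claim in (i), and shows that $\beta^o$ is the lasso restricted to $S$. Thus $\Ah_\lambda=S$ if and only if $\|X_{S^c}^Tr^o\|_\infty\le L$, which is a convex condition on $\lambda$.

Next, $u^{-2}=\|(I-\Pi_S)\xi\|^2/L^2+z^TG^{-1}z$. Chi-square tail bounds and (F3) give the expansion in (ii). Also $u$ increases with $\lambda$, and $v(\lambda_1)\sim\lambda_1/\sigma$. So $F(u)\le1/p$ for $\lambda\ge\lambda_1$ if $C_1$ is large. Note that (ii) does not use Assumption 2a.

The first claim in (iii) follows from (i), (ii) and a union bound over $j$. The others follow from chi-square tail bounds, (F3) and $\xi-r^o=\Pi_S\xi-LX_SG^{-1}z$. Part (iv) follows from (F2) with $x=\sqrt N/4$, since there are at most $e^{m/50}$ sets of size $2d$. \done

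\subsection{The Lasso on a Half Sample}

In this subsection $N=m$. Write
\[
V=\Ah_\lambda\setminus S,\quad k=|V|,\quad E=\Ah_\lambda^{\,c},\quad t=L/\|r\|,\quad
f=X(\hat\beta_\lambda-\beta),\quad D=\hat\beta_\lambda-\beta^o .
\]
The next lemma bounds the fit by the number of selected variables, and the residual by the number of excluded ones. Relating the model size to $\xi^Tf$ through Stein's formula is a known idea (Zou et al., 2007; Bellec and Zhang, 2021). We use the Gaussian change of variables formula to obtain exponential tails.

\begin{lemma}\label{stein}
Let $\lambda\le\bar\lambda$. On $\G$, with high probability,
\[
\|f\|^2\le C\sigma^2(k+s\log p),\qquad \|\Pi r\|^2\le C\sigma^2(|E|+\log p).
\]
\end{lemma}

\pf{Lemma \ref{stein}}
Condition on $X$. Let $g(\xi)$ be a 1-Lipschitz map whose Jacobian is almost everywhere a projection, of rank $q(\xi)$. The map $\xi\mapsto\xi-g(\xi)/2$ is a bi-Lipschitz bijection with Jacobian determinant $2^{-q}$. Changing variables in the Gaussian density gives
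\[
\E\Big[2^{-q}\exp\Big\{\frac{\xi^Tg/2-\|g\|^2/8}{\sigma^2}\Big\}\Big]=1 .
\]
By Markov's inequality, with high probability,
\begin{equation}\label{impl}
\xi^Tg\ge\|g\|^2/2\quad\Longrightarrow\quad\|g\|^2\le8\sigma^2(q+\log p).
\end{equation}
By (F1), this applies to $g=f$ with $q\le k+s$, and to $g=\Pi r$ with $q\le|E|$.

Let $\bar f$ be the value of $f$ at $\bar\lambda$. On $\G$ we have $\|\bar f\|^2\le C\sigma^2s\log p$, and $X^T(\xi-\bar f)/(m\bar\lambda)$ is a subgradient of $\|\cdot\|_1$ at $\beta$. Put $\vartheta=\lambda/\bar\lambda\le1$. Monotonicity of subgradients gives $r^Tf\ge\vartheta(\xi-\bar f)^Tf$. Since $\xi=r+f$, this reads
\[
(1-\vartheta)\,r^Tf\ge\vartheta(\|f\|^2-\bar f^Tf).
\]
If $\|f\|>\|\bar f\|$, then $r^Tf>0$. As $\xi^Tf=\|f\|^2+r^Tf$ and $\xi^T\Pi r=\|\Pi r\|^2+r^Tf$, both claims follow from \eqref{impl}.

If $\|f\|\le\|\bar f\|$, the first claim is immediate. In this case $\|f\|=o(\|\Pi\xi\|)$ and $\Pi r=\Pi\xi-f$. Hence $|r^Tf|=|f^T\Pi r|\le\|\Pi r\|^2/2$, and \eqref{impl} gives the second claim. \done

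\begin{lemma}\label{exclude}
Let $\theta(T)=P(|Z|\le\sqrt{2K}\,T)$. For every nonrandom set $J$ and every $T>0$,
\begin{equation}\label{anti}
P(J\subset E,\ t\le T)\le\theta(T)^{\lfloor|J|/2\rfloor}.
\end{equation}
Moreover, with high probability, $k\ge1$ implies $\log(ep/k)\le C(1+t^2)$.
\end{lemma}

\pf{Lemma \ref{exclude}}
Let $r^J$ be the lasso residual computed without the columns in $J$. It is a function of $(X_{J^c},y)$ and is almost surely nonzero. If $J\subset E$, then $r=r^J$. So the event in \eqref{anti} implies $\|X_J^Tr^J\|_\infty/\|r^J\|\le T$.

Given $(X_{J^c},y)$, the vector $X_J^Tr^J/\|r^J\|$ is Gaussian with covariance
\[
\{(\Sigma^{-1})_{JJ}+\beta_J\beta_J^T/\sigma^2\}^{-1}\succeq K^{-1}(I-bb^T),
\]
where $b=\beta_J/\|\beta_J\|$, or $b=0$ if $\beta_J=0$. The $\lfloor|J|/2\rfloor$ smallest values of $b_j^2$ sum to at most $1/2$. On these coordinates the covariance is at least $I/(2K)$, so the vector has an independent $N(0,I/(2K))$ summand. Among intervals of a given length, a centered normal law gives most mass to the centered one. This proves \eqref{anti}.

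For the second claim it suffices to consider $k\le cp$ with $c$ small. For each such value define $T_k$ by $1-\theta(T_k)=16(k/p)\log(ep/k)$. Apply \eqref{anti} to $J=(S\cup V_0)^c$ for every $V_0\subset S^c$ of size $k$. As $\lfloor|J|/2\rfloor\ge p/4$,
\[
P(|V|=k,\ t\le T_k)\le\exp\{-3k\log(ep/k)\}\le p^{-3}.
\]
So with high probability $t>T_k$. Then $ce^{-Ct^2}\le1-\theta(t)\le C\sqrt{k/p}$, which is the claim. \done

\begin{lemma}\label{count}
Let $\lambda\le\lambda^*$. On $\G\cap\{F(u)\ge p^{c_*}\}$, the following hold with high probability.
\begin{enumerate}
\item[(i)] $k\ge c\min\{F(u),d\}$.
\item[(ii)] $\|XD\|^2/\sigma^2+\log p\le Ck+o(1)\,k\log(ep/k)$, where the $o(1)$ is nonrandom and free of $\lambda$.
\item[(iii)] If $F(u)\le s$, then $|\Ah_\lambda\triangle S|\le C_2F(u)$ for a constant $C_2\ge1$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{count}}
Here $\lambda\le\bar\lambda$ by Lemma \ref{good}(ii), and $u\le C\sqrt{\log p}$. We have $XD=r^o-r$. In the sum $\|XD\|^2=\sum_jD_jX_j^T(r^o-r)$, the terms with $j\in S$ are nonpositive by monotonicity of subgradients. Using the optimality conditions on $S^c$, we obtain
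\begin{equation}\label{basic}
\|XD\|^2\le\|r^o\|\sum_{j\notin S}w_j|D_j|,\qquad \|r^o\|w_j\le|X_j^TXD|\quad(j\notin S).
\end{equation}
Let $\|w_+\|_{(i)}$ denote the Euclidean norm of the $i$ largest entries of $w_+$. If $k\le d$, then \eqref{basic} and Lemma \ref{good}(iv) give
\begin{equation}\label{top}
c\|w_+\|_{(d)}\le\|XD\|/\sigma\le C\|w_+\|_{(k)} .
\end{equation}

(i) We may assume $k\le d$. The idea is that the large entries of $w_+$ have comparable sizes, so \eqref{top} forces $k$ to be large.

Suppose first that $d\ge p^{c_*/2}$. Put $\ell=\min\{F(u),d\}$, choose $h\ge0$ with $F(u,h)=\ell$, and let $\delta=1/(1+u+h)$. Then $h\le C\sqrt{\log p}$, so $\ell\delta^2/\log p\to\infty$. By \eqref{hazard}, $F(u,h+2\delta)\ge c\ell$, and $F(u,h+x\delta)\le\ell e^{-cx}$ for $x\ge0$.

Apply \eqref{conc} to $\varphi(x)=\min\{(x-h-\delta)_+,\delta\}$. It shows that at least $c\ell$ of the $w_j$ exceed $h+\delta$. Apply it also to $\varphi(x)=(x-h-M\delta)_+$ for a constant $M$. It gives $\|\varphi(w)\|\le\{Ce^{-cM}+o(1)\}\sqrt\ell\,\delta$. Now \eqref{top} yields
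\[
c\sqrt\ell\,(h+\delta)\le\sqrt k\,(h+M\delta)+\{Ce^{-cM}+o(1)\}\sqrt\ell\,\delta ,
\]
with $c$ and $C$ free of $M$. Taking $M$ large proves $k\ge c\ell$.

Suppose next that $d<p^{c_*/2}$. By \eqref{hazard}, $F(u,h+1)\ge p^{3c_*/4}$ for $h=c\sqrt{\log p}$ with $c$ small. Then \eqref{conc} with $\varphi(x)=\min\{(x-h)_+,1\}$ shows that at least $d$ of the $w_j$ exceed $h$. Also $\max_jw_j\le\|\zeta\|_\infty\le C\sqrt{\log p}$ with high probability. So \eqref{top} gives $k\ge cd$.

(ii) From now on let $\delta=1/(1+u)$. By \eqref{hazard} and \eqref{conc},
\begin{equation}\label{wplus}
\|w_+\|^2\le CF(u)\delta^2 .
\end{equation}
If $\max\{k,F(u)\}\le d$, then \eqref{top}, \eqref{wplus} and (i) bound the left side of (ii) by $Ck$. Otherwise $k\ge cd$, so that $k\log(ep/k)\ge c\nu$. Since $\|XD\|\le\|f\|+\|\xi-r^o\|$, Lemmas \ref{good} and \ref{stein} bound the left side by $C(k+s\log p)$. The claim follows from $s\log p=o(\nu)$.

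(iii) As $F(u)=o(p)$, we have $u\to\infty$ and $2\delta\le\eta u/2$. Let $J=\{j\notin S:w_j>-\delta\}$. By \eqref{hazard}, $F(u,-2\delta)\le CF(u)$. So \eqref{conc} with $\varphi(x)=\min\{(x+2\delta)_+,\delta\}$ gives $|J|\le CF(u)$. By \eqref{basic},
\begin{equation}\label{cone}
\|XD\|^2/\|r^o\|+\delta\|D_{(S\cup J)^c}\|_1\le\|w_+\|\,\|D\| .
\end{equation}
With \eqref{wplus}, this implies $\|D\|_1\le C\sqrt s\|D\|$.

We now use the block argument familiar from Bickel et al.\ (2009). Sort the entries of $D$ by magnitude into blocks of size $d$. The Euclidean norms of all blocks after the first sum to at most $\|D\|_1/\sqrt d=o(\|D\|)$. Lemma \ref{good}(iv) therefore gives $\|XD\|\ge c\sqrt m\|D\|$. Substituting in \eqref{cone},
\[
m\|D\|^2+\|XD\|^2\le C\sigma^2F(u)\delta^2 .
\]
Each $j\in S\setminus\Ah_\lambda$ has $|D_j|\ge\sigma/\sqrt n$, so there are at most $CF(u)$ such indices. Each $j\in V\setminus J$ has $|X_j^TXD|\ge\delta\|r^o\|$. Summing the squares over at most $d$ such indices gives $\min(|V\setminus J|,d)\le CF(u)$. Since $F(u)=o(d)$, the proof is complete. \done

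Now take two independent samples of size $m$, and mark the quantities of the second by a prime. Write $\kappa=\kappa(\Ah_\lambda,\Ah_\lambda')$.

\begin{lemma}\label{unstable}
There are constants $\gamma\in(0,1)$ and $c>0$ such that, uniformly over $\lambda\in\Lambda$ with $\lambda\le\lambda^*$ and over $R\ge p^{c_*}$,
\[
P\big(\G\cap\G',\ F(u)\ge R,\ 1-\kappa<\min(\gamma,cR/s)\big)=O(p^{-1/3}).
\]
If $p/n\to\infty$, then any $\gamma\in(0,1)$ is allowed, with $c$ depending on $\gamma$.
\end{lemma}

\pf{Lemma \ref{unstable}}
Work on $\G\cap\G'\cap\{F(u)\ge R\}$, where $\lambda\le\bar\lambda$. The sets $V'$ and $E'$ are independent of the first sample. Fix $\gamma_1\in(0,1)$. A constant $T$, chosen in Case 1, separates the cases.

\smallskip
{\it Case 1: $t>T$.} Since $k'\le m$, with high probability $\|X_{V'}\|_{\rm op}^2\le Cm$ and $\|\zeta_{V'}\|^2\le C(k'+\log p)$. For $j\in V$, the equation $|X_j^Tr|=L$ and the irrepresentable condition give
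\[
\eta L\le\|r^o\||\zeta_j|+|X_j^TXD| .
\]
Square this and sum over $j\in V\cap V'$ to get
\[
L^2|V\cap V'|\le C\sigma^2m\,\Xi,\qquad \Xi=k'+\log p+\|XD\|^2/\sigma^2 .
\]
If $\|r\|\ge\|r^o\|/2$, it follows that $t^2|V\cap V'|\le C\Xi$. Otherwise $\|XD\|\ge\|r^o\|/2$, and the same bound follows from $t^2|V\cap V'|\le\|X_{V'}\|_{\rm op}^2\le Cm$. By Lemmas \ref{count}(ii) and \ref{exclude},
\[
t^2|V\cap V'|\le C(k+k')+o(1)\,k(1+t^2).
\]
So we can fix $T=T(\gamma_1)$ such that $t>T$ implies $|V\triangle V'|\ge\sqrt{\gamma_1}\,(k+k')$. Then \eqref{kappa}, Lemma \ref{count}(i) and $d/s\to\infty$ give
\[
1-\kappa\ge\sqrt{\gamma_1}\,\frac k{k+2s}\ge\min(\gamma_1,cR/s),
\]
with $c$ depending on $\gamma_1$.

If $p/n\to\infty$, then $1\le k\le m$ and Lemma \ref{exclude} force $t>T$. This proves the last assertion of the lemma. For the remaining cases take $\gamma_1=1/2$ and put $\tau=L/(\sigma\sqrt m)$.

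\smallskip
{\it Case 2: $t\le T$, and either $p\ge2m$ or $\tau\ge p^{-1/3}$.} We first show that $|E'|\ge cp^{1/3}$. If $p\ge2m$, then $|E'|\ge p/2$ by (F1). Otherwise Lemmas \ref{good}(iv) and \ref{stein} give
\[
(p-|E'|)L^2\le\|X'^T\Pi'r'\|^2\le Cm\sigma^2(|E'|+\log p),
\]
and the claim follows from $\tau^2\ge p^{-2/3}$.

Let $0<\gamma_2<1/2$. If $|E'\setminus E|\le\gamma_2|E'|$, then $E$ contains one of at most $(e/\gamma_2)^{\gamma_2|E'|}$ subsets of $E'$, each of size at least $|E'|/2$. Apply \eqref{anti} given the second sample. For $\gamma_2$ small in terms of $\theta(T)$, this event together with $t\le T$ has probability at most $Ce^{-c|E'|}$. So with high probability $|E\triangle E'|\ge\gamma_2|E'|$. Since $|E|+|E'|\le2|E'|+|E\triangle E'|$, inequality \eqref{kappa} gives $1-\kappa\ge\gamma_2/3$.

\smallskip
{\it Case 3: $p<2m$ and $\tau<p^{-1/3}$.} Assumption 3a forces $p\le m/2$. Let $\Pi_{-j}$ be the projection onto all columns except $j$. The residual $r^{\{j\}}$ equals $(I-\Pi_{-j})y$ plus a function of $(X,\Pi_{-j}y)$. Given $X$ and $\Pi_{-j}y$, the variable $X_j^Tr^{\{j\}}$ is therefore normal with variance $\sigma^2\|(I-\Pi_{-j})X_j\|^2$. For $X$ as in Lemma \ref{good}(iv), this variance is at least $c\sigma^2m$.

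As $j\in E$ requires $|X_j^Tr^{\{j\}}|\le L$, we get $P(j\in E\mid X)\le C\tau$ for every $j$. By Markov's inequality, $|E\cap E'|\le|E'|/4$ except with probability $O(p^{-1/3})$. In that case $1-\kappa\ge1/2$, by \eqref{kappa} or by the convention for two full sets.

\smallskip
The lemma follows with $\gamma=\gamma_2/3$. \done

\subsection{From the Half Samples to the Full Sample}

\begin{lemma}\label{second}
Uniformly for $u\asymp\sqrt{\log p}$, $P(\max_jw_j>0\mid u)\ge\{1-o(1)\}F(u)/\{1+F(u)\}$.
\end{lemma}

\pf{Lemma \ref{second}}
Let $Y=\#\{j:w_j>0\}$. It counts the events $\{\pm\zeta_j/\omega_j>u(1\mp\mu_j)/\omega_j\}$, whose thresholds are of order $u$. The two events for the same $j$ are disjoint. The correlations of $\zeta$ satisfy $|\varrho_{ij}|\le1-K^{-2}$ for $i\ne j$, and $\sum_i\varrho_{ij}^2\le K^4$. Consider two events with different indices, thresholds $a\le b$ and correlation $\varrho$.

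Suppose that $|\varrho|\le u^{-3}$. The derivative of the joint probability with respect to the correlation is the bivariate normal density at $(a,b)$ (Plackett, 1954). In this range the density is at most $Ce^{-(a^2+b^2)/2}\le Cu^2\bar\Phi(a)\bar\Phi(b)$. So the joint probability is at most $(1+C/u)\bar\Phi(a)\bar\Phi(b)$.

Each event has at most $Cu^6$ partners with $|\varrho|>u^{-3}$. For such a pair, adding the two normal variables bounds the joint probability by $\bar\Phi(a\sqrt{2/(1+\varrho)})\le e^{-cu^2}\bar\Phi(a)$.

Altogether $\E Y^2\le\{1+o(1)\}\{F(u)+F(u)^2\}$. Now use $P(Y>0)\ge(\E Y)^2/\E Y^2$. \done

\pf{Theorem \ref{main}}
Write $u_N(\lambda)$ for the value of $u$ in a sample of size $N$. The function $\sqrt n\,v(\lambda)$ increases continuously from zero to a limit of larger order than $\sqrt{\log p}$. So the equations for $\lambda$ below have solutions. Choose $\alpha_0$ with $2\alpha_0-\alpha_0^2<\gamma$. When $p/n\to\infty$, Lemma \ref{unstable} allows any $\alpha_0<1$.

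(a) Put $\Omega=\min\{\mathcal N/(\alpha_ns),\sqrt{\mathcal N}\}$, which tends to infinity. Let $M=c_1\log\Omega$ for a small constant $c_1\le1$. We claim that $\rho_n\log p=o(M)$. If $s\ge\sqrt{\mathcal N}$, then $n\ge p^{c_*}$ and $\rho_n\log p\to0$. Otherwise $\Omega=\sqrt{\mathcal N}$ and $M\asymp\log p$, while $\rho_n\to0$.

Define $\lambda_-$ by $\sqrt n\,v(\lambda_-)=u_1+M/u_1$. On the events of Lemma \ref{good}(ii), both $u_n(\lambda_-)$ and $\sqrt2\,u_m(\lambda_-)$ equal $u_1+\{1+o(1)\}M/u_1$. By \eqref{hazard}, for $c_1$ small,
\[
F(u_n(\lambda_-))\le e^{-cM}\to0,\qquad
F(u_m(\lambda))\ge e^{-CM}\mathcal N\ge R:=\mathcal N/\sqrt\Omega\quad\mbox{for all }\lambda\le\lambda_- .
\]
By the first bound and Lemma \ref{good}(i), with probability tending to one the full sample selects $S$ at every $\lambda$ with $\lambda_-\le\lambda\le\lambda^*$.

Next, $R\ge\mathcal N^{3/4}\ge p^{c_*}$. Take $l=1$ and $\Delta=\min(\gamma,cR/s)$ in Proposition \ref{general}. Lemma \ref{unstable} and a union bound over the grid points $\lambda\le\min(\lambda_-,\lambda^*)$ give
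\[
\delta\le o(1)+O(|\Lambda|p^{-1/3})\to0 .
\]
Finally, $\alpha_ns/R\le\Omega^{-1/2}\to0$, so $(2\alpha_n-\alpha_n^2)/\Delta$ stays below a constant smaller than one. Proposition \ref{general} and \eqref{eps} prove (a).

(b) Pass to a subsequence on which $\alpha_ns/\mathcal N$ is bounded away from zero. Then $n\ge s\ge p^{c_*}$, so $\rho_n\log p\to0$. For a fixed real number $M$, define $\lambda_M$ by $\sqrt n\,v(\lambda_M)=u_1+M/u_1$, and let $I_M=[\lambda_M,(1+K/\log p)\lambda_M]$. Note that $\lambda_M\sim\sigma u_1/\sqrt n$.

The function $v$ varies over $I_M$ by a factor of at most $1+K/\log p$. By \eqref{hazard}, on the events of Lemma \ref{good}(ii),
\[
F(u_n(\lambda))\ \mbox{ and }\ F(u_m(\lambda))/\mathcal N\ \mbox{ lie in }\ [F_-(M),F_+(M)]\quad\mbox{for all }\lambda\in I_M .
\]
Here the positive constants $F_\pm(M)$ satisfy $F_+(M)\to0$ as $M\to\infty$, and $F_-(M)\to\infty$ as $M\to-\infty$.

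Eventually $\lambda^*$ lies to the right of $I_M$. Otherwise Lemma \ref{count}(i) would make a half sample select noise variables at $\lambda^*$ with probability tending to one, contrary to Assumption 2a. Hence the fine grid contains a point $\lambda_+\in I_M$, and $\lambda_+\le\lambda^*$.

Choose $M$ so that $C_2F_+(M)\mathcal N\le\alpha_ns/8$ eventually. By Lemma \ref{count}(iii), except with probability $2\epsilon_n+O(1/p)$, both halves of a splitting have $|\Ah_{\lambda_+}\triangle S|\le\alpha_ns/8$. The two active sets then have between $s/2$ and $p/2$ elements, so the equality in \eqref{kappa} gives $1-\kappa_1(\lambda_+)\le\alpha_n/2$. We have $p\alpha_n\ge s\alpha_n\to\infty$. Lemma \ref{stable} and \eqref{eps} therefore give $P(\hat\lambda\le\lambda_+)\to1$.

By Lemma \ref{good}(i), if the full sample fails to select $S$ at $\lambda_+$, then it fails at every smaller value. Lemma \ref{second} now yields, along the subsequence,
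\[
\limsup_nP(\Ah_{\hat\lambda}=S)\le\frac1{1+F_-(M)}<1 .
\]
If $\alpha_ns/\mathcal N\to\infty$, every $M$ is admissible, and we let $M\to-\infty$. \done

\section{Verification of the Assumptions}

\begin{lemma}\label{verify1}
Let the distribution of an observation be fixed and let $\lambda^*\to0$. Assumption 1 holds, with some $\epsilon_n\to0$, for:
\begin{itemize}
\item the lasso, if $\|\mu\|_\infty<1$ and $\sqrt n\lambda^*\to\infty$;
\item the SCAD with concavity parameter $a$, if $(a-1)\lambda_{\min}(\Sigma)>1$ and $\sqrt n\lambda^*\to\infty$;
\item the adaptive lasso with penalty $\lambda|b_j|/|\tilde\beta_j|$, where $\tilde\beta$ is the least squares estimator, if $n\lambda^*\to\infty$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{verify1}}
Take $\psi=(x_{S^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}x_S)\xi$, whose covariance is $\sigma^2\Gamma$. The law of large numbers and the central limit theorem give
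\[
\hat\psi:=X_{S^c}^T(I-\Pi_S)\xi/N=\bar\psi+o_P(n^{-1/2}),\qquad
\tilde\beta_{S^c}=\Gamma^{-1}\bar\psi+o_P(n^{-1/2}).
\]
The sample versions $\hat\mu$ and $\hat\Gamma$ are consistent. With probability tending to one, each objective is strictly convex, and its minimizer restricted to $S$ has signs $z$ for all $\lambda\le\lambda^*$.

The unrestricted lasso is uniformly consistent over $\lambda\le\lambda^*$, so it also has signs $z$ on $S$. Eliminating $\hat\beta_S$ reduces its optimality conditions to
\begin{equation}\label{reduced}
\hat\psi=\hat\Gamma\hat\beta_{S^c}+\lambda(v-\hat\mu),\qquad v\in\partial\|\hat\beta_{S^c}\|_1 .
\end{equation}
Thus $\Ah_\lambda=S$ if and only if $|\hat\psi_j+\lambda\hat\mu_j|\le\lambda$ for all $j\notin S$. This gives (i) with $g=1$ and $H(t)=\max_{j,\pm}\pm t_j/(1\mp\mu_j)$.

For the SCAD, the restricted minimizer is the least squares fit on $S$. The condition is $\|\hat\psi\|_\infty\le\lambda$, so $g=1$ and $H(t)=\|t\|_\infty$.

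For the adaptive lasso, the condition is $|\hat\psi_j+\lambda\tilde\mu_j|\le\lambda/|\tilde\beta_j|$, where $\tilde\mu=O_P(1)$ does not depend on $\lambda$. So $g=2$ and $H(t)=\max_j|t_j(\Gamma^{-1}t)_j|$.

Finally, the optimality conditions bound $\|\hat\beta_\lambda-\tilde\beta\|$ uniformly in $\lambda$. The bound is $O_P(1)\lambda$ in the first two cases and $O_P(1)\lambda/\min_j|\tilde\beta_j|$ in the third. Since $\sqrt n\min_j|\tilde\beta_j|$ converges in law to a positive random variable, (ii) follows. \done

\begin{lemma}\label{verify2}
Under Assumption 1a, if $\lambda^*\in\Lambda$ satisfies \eqref{betamin} with $C$ large, then Assumption 2a holds with $\epsilon_n=O(1/p)$.
\end{lemma}

\pf{Lemma \ref{verify2}}
Apply (F3) to the coordinate vectors $e_j$ and to $e_j\pm z/\sqrt s$, for $j\in S$. By polarization, with probability $1-O(1/p)$,
\[
\max_j(G^{-1})_{jj}\le C/n,\qquad
\|(N-s+1)G^{-1}z-\Sigma_{SS}^{-1}z\|_\infty\le C\sqrt{s(\log p)/n}=o(1).
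\]
Gaussian tail bounds then give $\|G^{-1}X_S^T\xi\|_\infty\le C\sigma\sqrt{(\log p)/n}$ with probability $1-O(1/p)$. Also $\|\Sigma_{SS}^{-1}z\|_\infty\ge z^T\Sigma_{SS}^{-1}z/s\ge1/K$. So \eqref{betamin} implies $z_j\beta^o_j\ge\sigma/\sqrt n$ for $j\in S$, both at $\lambda=0$ and at $\lambda=\lambda^*$. Since $\lambda^*\ge\lambda_1$, Lemma \ref{good}(ii) gives $\max_jw_j\le0$ at $\lambda^*$ with probability $1-O(1/p)$. Then $\hat\beta_{\lambda^*}=\beta^o$. \done

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. {\it Annals of Statistics}, 49, 2021.
\item P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. {\it Annals of Statistics}, 37, 2009.
\item M. Chichignoud, J. Lederer and M. J. Wainwright. A practical scheme and fast algorithm to tune the Lasso with optimality guarantees. {\it Journal of Machine Learning Research}, 17, 2016.
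\item K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces}, volume 1, 2001.
\item J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. {\it Journal of the American Statistical Association}, 96, 2001.
\item Y. Fan and C. Y. Tang. Tuning parameter selection in high dimensional penalized likelihood. {\it Journal of the Royal Statistical Society B}, 75, 2013.
\item Y. Fang, J. Wang and W. Sun. A note on selection stability: combining stability and prediction. arXiv:1301.7118, 2013.
\item Y. Feng and Y. Yu. The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. {\it Statistica Sinica}, 29, 2019.
\item H. Liu, K. Roeder and L. Wasserman. Stability approach to regularization selection (StARS) for high dimensional graphical models. In {\it Advances in Neural Information Processing Systems}, 2010.
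\item N. Meinshausen and P. B\"uhlmann. Stability selection. {\it Journal of the Royal Statistical Society B}, 72, 2010.
\item R. J. Muirhead. {\it Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\item R. L. Plackett. A reduction formula for normal multivariate integrals. {\it Biometrika}, 41, 1954.
\item R. D. Shah and R. J. Samworth. Variable selection with error control: another look at stability selection. {\it Journal of the Royal Statistical Society B}, 75, 2013.
\item Q. Sun and O. Melikechi. Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638, 2026.
\item W. Sun, J. Wang and Y. Fang. Consistent selection of tuning parameters via variable selection stability. {\it Journal of Machine Learning Research}, 14:3419--3440, 2013.
\item R. Tibshirani. Regression shrinkage and selection via the lasso. {\it Journal of the Royal Statistical Society B}, 58, 1996.
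\item R. J. Tibshirani. The lasso problem and uniqueness. {\it Electronic Journal of Statistics}, 7, 2013.
\item R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. {\it Annals of Statistics}, 40, 2012.
\item M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\it IEEE Transactions on Information Theory}, 55, 2009.
\item P. Zhao and B. Yu. On model selection consistency of Lasso. {\it Journal of Machine Learning Research}, 7, 2006.
\item H. Zou. The adaptive lasso and its oracle properties. {\it Journal of the American Statistical Association}, 101, 2006.
\item H. Zou, T. Hastie and R. Tibshirani. On the ``degrees of freedom'' of the lasso. {\it Annals of Statistics}, 35, 2007.
\end{list}

\end{document}
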